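# A Polynomial-Time Approximation Scheme for Smoothed Online Learning of Functions of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed online learning, an adaptive adversary draws each context from a distribution whose density with respect to a known measure $\mu$ is at most $1/\sigma$. The optimal regret is logarithmic in $1/\sigma$, but the efficient algorithms known to achieve such a dependence rely on realizable labels and a convex version space. We remove both requirements. For every fixed $K$ and $\alpha>0$, we give a learner that competes with all functions of $K$ halfspaces in $\mathbb R^d$ under arbitrary labels. It makes at most $(1+\alpha)\mathrm{OPT}+(d\log(T/\sigma))^{O(1)}$ mistakes in $T$ rounds, runs in time $(dT/\sigma)^{O(1)}$, and uses no optimization oracle. The measure $\mu$ may be Gaussian or uniform on a ball or a solid cube. We obtain a corresponding guarantee for piecewise affine regression with adversarial responses. The proof rests on an online procedure that moves smooth contexts until their moments match those of $\mu$, and on a dimension-free bound on the number of thin slabs in which a smooth distribution can concentrate.

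## 1 Introduction

A class that is easy to learn from independent samples can be impossible to learn from a sequence chosen by an adversary. Thresholds on the line are already an example (Littlestone, 1988). Smoothed online learning (Rakhlin et al., 2011; Haghtalab et al., 2021) avoids this by requiring each context to have conditional density at most $1/\sigma$ with respect to a measure $\mu$. Every VC class then becomes learnable, and the regret depends on $\sigma$ only through $\log(1/\sigma)$. The algorithm behind this bound enumerates a cover of the class, which for halfspaces has size $(T/\sigma)^{\Theta(d)}$. The general algorithms that use an empirical risk minimization (ERM) oracle instead have regret polynomial in $1/\sigma$ (Block et al., 2022; Haghtalab et al., 2022).

Block and Simchowitz (2022) asked whether structure in the class can close this gap. They gave a cutting-plane learner for realizable linear classification whose mistake bound is logarithmic in $T/\sigma$. Such a learner needs the hypotheses consistent with the data to form a nonempty convex set. Corrupted labels can empty this set, and their bound for that case is polynomial in $T$ and in the inverse of a smoothness parameter. For an intersection of two halfspaces the set is not convex, and ERM is NP-hard (Blum and Rivest, 1992). Their result for piecewise regression assumes an ERM oracle. This leaves a basic question: can a polynomial-time learner have polylogarithmic dependence on $T/\sigma$ without realizability, convexity or an oracle? We show that it can, at the price of an approximation factor arbitrarily close to one.

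**Contributions.** Let $\mathrm{OPT}$ be the number of mistakes made by the best function of $K$ halfspaces in hindsight. Our main result, Theorem 7, gives a learner with

$$
\text{mistakes}\le(1+\alpha)\,\mathrm{OPT}+\big(d\log(T/\sigma)\big)^{\mathrm{poly}(K/\alpha)},
\qquad
\text{time}\le(dT/\sigma)^{\mathrm{poly}(K/\alpha)}.
$$

The bound holds against adaptive adversaries and on all time intervals simultaneously. For fixed $K$ and $\alpha$, it yields polynomial-time learners for:

- halfspaces and multiclass linear classifiers with adversarial labels;
- intersections and arbitrary functions of $K$ halfspaces, with a mistake bound polylogarithmic in $T/\sigma$ in the realizable case;
- piecewise affine regression with adversarial convex Lipschitz losses (Theorem 8).

To our knowledge, the theorem is new even for one halfspace with adversarial labels, and even for an intersection of two halfspaces with realizable labels. Unlike that of the cutting-plane method, our running time is polynomial in $1/\sigma$. Section 5 explains why, under a standard hardness assumption, it cannot be polynomial in $\log(1/\sigma)$. Our exponents are large, and we have not optimized them.

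**Smoothed Online Learning.** Later work treats piecewise affine systems with an ERM oracle (Block et al., 2023) and unknown base measures (Blanchard, 2025; Voitovych et al., 2026). These regret bounds are polynomial in the inverse smoothness. From Block and Simchowitz (2022) we borrow a randomized lift from affine to homogeneous halfspaces, and the observation that passing to a subsequence of rounds costs only a factor polynomial in $T$ in the smoothness. We prove both in the form we need.

**Agnostic Learning in the Batch Setting.** Polynomial regression learns functions of halfspaces under Gaussian marginals to any fixed excess error (Kalai et al., 2008; Klivans et al., 2008). Daniely (2015) combined it with localization (Awasthi et al., 2017) to reach error $(1+\alpha)\mathrm{opt}+\beta$ for halfspaces under the uniform distribution on the sphere. Diakonikolas, Kane and Ma (2026) obtained this error for functions of halfspaces under log-concave marginals.

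The closest result to ours is due to Diakonikolas, Iakovidis, Kane and Ma (2026). They obtain the same error from independent samples whose marginal is smooth with respect to a Gaussian, with time and sample size quasi-polynomial in $1/(\sigma\beta)$. Both 2026 papers partition space into cells on which moments match, and learn within the cells. An adaptive adversary offers no fixed distribution to partition, and a separate predictor for each cell would make the mistake bound grow with the number of cells. Nor is there a general efficient conversion from batch to online learning (Blum, 1994). We move the contexts instead of partitioning them, and we branch in parameter space, where the number of branches affects the mistake bound only logarithmically.

**Transport and Moment Matching.** Several of our tools are known. The resampling kernel is one step of the proximal sampler (Lee et al., 2021). The inequality we prove for it is a form of reverse hypercontractivity (Borell, 1982), used in the spirit of computational concentration of measure (Etesami et al., 2020). We choose among resampled points by Blackwell's (1956) approachability rule. Passing from moments to threshold functions follows Diakonikolas et al. (2010) and Kane et al. (2013). Our step from additive to multiplicative error is an online analogue of agnostic boosting (Feldman, 2010).

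Section 2 fixes the setting and Section 3 states three lemmas. Section 4 uses them to approximate every halfspace without looking at labels. Section 5 gives the main theorem, and Section 6 treats regression and batch learning. Complete proofs are in the appendices.

## 2 Preliminaries

**Definition 1.** A distribution $p$ is *$\sigma$-smooth* with respect to $\mu$ if $p(A)\le\mu(A)/\sigma$ for every measurable $A$.

Fix a horizon $T$ and a finite label set $\mathcal Y$. In round $t$, Nature draws $x_t\in\mathbb R^d$ from a $\sigma$-smooth distribution. This distribution may depend on the whole history $\mathscr F_{t-1}$, including the learner's past randomness. The learner announces a distribution $\hat p_t$ on $\mathcal Y$. Nature then chooses, in any manner, a label $y_t$ and a bit $\omega_t\in\{0,1\}$ that says whether the round counts. Ordinary classification is the case $\omega_t\equiv1$, and we use the extra freedom only for regression.

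We compete with the class

$$
\mathcal F_K=\Big\{x\mapsto F\big(\mathbb I[\langle w_1,x\rangle+b_1\ge0],\dots,\mathbb I[\langle w_K,x\rangle+b_K\ge0]\big)\ \Big|\ w_j\in\mathbb R^d,\ b_j\in\mathbb R,\ F:\{0,1\}^K\to\mathcal Y\Big\}.
$$

It contains the $K'$-class affine classifiers when $K\ge\binom{K'}2$. For an interval $I\subseteq[T]$, put

$$
\mathrm{Loss}_I=\sum_{t\in I}\omega_t\big(1-\hat p_t(y_t)\big),
\qquad
\mathrm{OPT}_I=\min_{f\in\mathcal F_K}\sum_{t\in I}\omega_t\,\mathbb I[f(x_t)\ne y_t].
$$

Suppose predictions are sampled from $\hat p_t$ and hidden from Nature until it has moved. Then for $\alpha\le1$, the martingale Chernoff bound gives at most $(1+\alpha)\mathrm{Loss}_I+\alpha^{-1}\log(1/\delta)$ mistakes in $I$ with probability $1-\delta$. It therefore suffices to bound $\mathrm{Loss}_I$.

**Definition 2.** For $\Gamma\ge1$, a probability measure $\mu$ on $\mathbb R^d$ is *$\Gamma$-regular* if it is log-concave, has mean zero and identity covariance, and satisfies the transport inequality

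$$
W_2(\nu,\mu)^2\le2\Gamma\,\mathrm{KL}(\nu\|\mu)\quad\text{for all probability measures }\nu.
$$

It is *known* if, in polynomial time, the learner can compute the expectation of any monomial and can sample from any measure proportional to $e^{-\|x-\tilde x\|^2/(2\lambda)}\mu(dx)$.

**Remark (Base measures).** The standard Gaussian is $1$-regular (Talagrand, 1996). The uniform measure on $[-\sqrt3,\sqrt3]^d$ is a $\sqrt2$-Lipschitz image of it, and so is $2$-regular. Both are known. If $x$ is uniform on the unit ball, then by Stirling's formula $\sqrt d\,x$ has density at most $3\sqrt d$ with respect to the Gaussian. Hence the setting of Block and Simchowitz (2022) is covered, with $\sigma$ replaced by $\sigma/(3\sqrt d)$.

**Notation.** Throughout, $\mu$ is known and $\Gamma$-regular, and $C_0\ge1$ is the universal constant of Fact A.1. Norms are Euclidean unless marked. For a univariate polynomial $q$, $\|q\|_1$ is the sum of the absolute values of its coefficients. The learner is given $T,\sigma,\delta,K,\alpha$ and $\Gamma$. Running times count operations on real numbers, with Gaussian sampling and symmetric eigendecomposition treated as polynomial-time primitives.

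## 3 The Technical Workhorses

In the lemmas below, $\kappa$ should be thought of as $\log(T/\sigma)$. We can afford to enumerate $e^{O(\kappa)}$ objects, but not $e^{\kappa\log\kappa}$.

### 3.1 A Resampling Lemma

Fix $\lambda\in(0,1)$. To draw a *copy* $x'$ of a point $x$, set $\tilde x=x+\sqrt\lambda\,g$ with $g$ standard Gaussian, and sample $x'$ from the measure proportional to $e^{-\|x'-\tilde x\|^2/(2\lambda)}\mu(dx')$. Put $g'=(\tilde x-x')/\sqrt\lambda$, so that $x-x'=\sqrt\lambda(g'-g)$.

**Lemma 3.** If $x\sim\mu$, then $x'\sim\mu$ and $g'$ is standard Gaussian. Moreover, if $\mu(A')\ge e^{-\kappa}$, then

$$
\mu\Big(\big\{x:\ \mathbb P(x'\in A'\mid x)<e^{-6\Gamma\kappa/\lambda}\big\}\Big)<e^{-\kappa}.
$$

Thus, among $e^{O(\kappa)}$ copies of a smooth context, one will very likely land in any prescribed set that is not too small. We will use this freedom to steer empirical moments.

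### 3.2 A Packing Lemma

A halfspace is hard to approximate by a polynomial when the contexts concentrate near its boundary. A smooth distribution can do this for only a few halfspaces at each scale.

**Lemma 4.** Let $\kappa$ be a positive integer, let $h>0$, and let $0<\varepsilon\le1/(80C_0)$. Let $\nu\le e^\kappa\mu$ be a measure of total mass at most one. Suppose $\mathcal W\subset\mathbb R^d$ is a finite set with pairwise distances at least $4h/\varepsilon^2$, and

$$
\nu\big(\{x:|\langle w,x\rangle|\le h\}\big)\ge\varepsilon/2\quad\text{for all }w\in\mathcal W.
$$

Then $|\mathcal W|\le2\varepsilon^{-2\kappa}$.

The bound depends on neither $d$ nor $h$. Our search will visit $O(\kappa)$ scales and branch $e^{O(\kappa)}$ ways at each. Lemma 4 lets us prune between scales, so that these factors do not multiply.

### 3.3 A Descent Lemma

The last lemma turns a large quadratic form into a step whose description length is proportional to the progress it makes.

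**Lemma 5.** Let $\Sigma\succeq0$ have eigenvalues $\xi_1\ge\dots\ge\xi_d$ and orthonormal eigenvectors $u_1,\dots,u_d$. Let $a,\theta>0$ satisfy $\sum_i(\xi_i-a)_+\le a/\theta^2$. If $\|r\|\le1$ and $r^\top\Sigma r>2a$, then there are $i\in[d]$ and $v\in\mathbb Z^i$ with $\|v\|_1\le2i$ such that

$$
\Big\|r-\theta\sum_{l\le i}v_lu_l\Big\|^2\le\|r\|^2-\frac{i\theta^2}4.
$$

All three lemmas are proved in Appendix B.

## 4 Warmup with a Single Halfspace

We now maintain polynomially many feature maps so that, most of the time, each homogeneous halfspace is close to a linear function of one of them. The construction uses no labels.

Let $1/\varepsilon=\lceil2000\,C_0K\Gamma/\alpha^2\rceil$. The first group of parameters does not depend on $d$, $T$ or $\sigma$:

$$
\eta=\varepsilon^5,\qquad\lambda=\frac{\varepsilon\eta^2}{256},\qquad k_0=2\varepsilon^{-13},\qquad k=Kk_0,\qquad\mathcal Z=\eta\mathbb Z\cap[-1/\varepsilon,1/\varepsilon].
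$$

With $\kappa=k^2+\lceil\log(10T/(\sigma\delta\varepsilon))\rceil$, the second group is

$$
N=\lceil e^{7\Gamma\kappa/\lambda}\rceil,\quad
\theta=\sqrt{\frac\lambda{\Gamma\kappa}},\quad
m=\lceil4/\theta^2\rceil,\quad
J=\frac m\varepsilon,\quad
L=2\kappa,\quad
M=2\varepsilon^{-2\kappa}.
$$

The block length $n=(d\kappa)^{\mathrm{poly}(1/\varepsilon)}$ is fixed in (C.2). Let $\Psi(x)=(x^{\otimes i}-\mathbb E_{\mu}[x^{\otimes i}])_{1\le i\le k}$ be the vector of centered monomials.

The algorithm changes its state only in *kept* rounds. For now, the decision to keep round $t$ may be any $\mathscr F_t$-measurable event. Every $n$ consecutive kept rounds form a *block*, and every $J$ consecutive blocks form a *phase*.

A *node* has a center $c\in\mathbb R^d$, a level $j\in\{0,\dots,L\}$, a scale $s=2^{-j}$, and an integer cost. It represents the guess that an unknown unit vector lies within distance $s$ of $c$. We also maintain a growing set of nodes of cost zero, called *roots*.

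> **Algorithm 1: Feature Maps for Halfspaces**
>
> Initially the only root has center $0$ and level $0$.
>
> 1. **Reset.** At the start of a phase, let the nodes be exactly the roots. At the start of a block, each node sets $S_z=0$ for all $z\in\mathcal Z$.
> 2. **Match moments.** Given $x_t$, draw $N$ independent copies of it. Each node computes the point $z_t\in\mathcal Z$ nearest to $\langle c,x_t\rangle/s$. Its *proxy* $x'_t$ is the first copy with $\langle S_{z_t},\Psi(x'_t)\rangle\le0$. If there is none, the node *fails* and takes the first copy. If the round is kept, the node adds $\Psi(x'_t)$ to $S_{z_t}$.
> 3. **Promote.** At the end of a block, call a node *heavy* if $1/2\le\|c\|\le2$ and $|\langle c,x_t\rangle|\le\varepsilon^3s$ in at least $\varepsilon n$ rounds of the block. For each level $j<L$, choose a maximal set of heavy nodes of that level whose centers are pairwise more than $s/4$ apart. Add these centers, but at most $M$ of them, as roots of level $j+1$.
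> 4. **Branch.** Each node then computes $\Sigma=\frac1n\sum_t(x_t-x'_t)(x_t-x'_t)^\top$ over the block, with eigenvectors $u_1,\dots,u_d$ in decreasing order of eigenvalue. For each $i\in[d]$ and $v\in\mathbb Z^i$ with $\|v\|_1\le2i$, it creates a child of the same level, with center $c+s\theta\sum_{l\le i}v_lu_l$ and cost larger by $i$, provided that this cost is at most $m$. The parent also remains a node.

Let $\phi(\tau)=\min\{1,\max\{0,\tau/\eta\}\}$. We say that a node *fits* a unit vector $w$ in a block if $r=(w-c)/s$ has norm at most one and

$$
\phi\big(z_t+\langle r,x'_t\rangle\big)=\mathbb I[\langle w,x_t\rangle\ge0]
$$

in all but $13\varepsilon n$ rounds of the block.

**Proposition 6.** Algorithm 1 never has more than $V=(1+TLM)\,2^J32^m$ nodes. With probability at least $1-\delta$, the following statements hold together.

1. Every proxy has norm at most $B=\sqrt{d\Gamma k}+4\Gamma\sqrt{\kappa/\lambda}$.
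2. For every complete block and node, every $\|r\|\le1$, and all polynomials $(Q_z)_{z\in\mathcal Z}$ of degree at most $k$ with $\|Q_z\|_1\le9^k$,
$$
\frac1n\sum_tQ_{z_t}(\langle r,x'_t\rangle)\le\max_z\mathbb E_{x\sim\mu}Q_z(\langle r,x\rangle)+\varepsilon.\tag{4.1}
$$
3. For every unit vector $w$, in all but at most $L$ complete phases, at least $(1-\varepsilon)J$ blocks have a node that fits $w$.

*Proof Sketch.* Start from the deepest root that is within its scale of $w$, and write

$$
\frac{\langle w,x_t\rangle}s=\frac{\langle c,x_t\rangle}s+\langle r,x'_t\rangle+\langle r,x_t-x'_t\rangle.\tag{4.2}
$$

If the last term is large on a block, Lemma 5 gives a child closer to $w$. This can happen in only $m=\varepsilon J$ blocks of a phase. Otherwise, the node fits $w$ unless the first two terms often cancel. By moment matching, such cancellation forces $\|r\|$ to be small and the node to be heavy. Lemma 4 shows that promotion is never truncated, so $w$ then acquires a deeper root. That can happen only $L$ times. The details are in Appendix C. ∎

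## 5 Beyond a Single Halfspace

Each node supplies the feature vector

$$
\psi_t=e_{z_t}\otimes\big(1,x'_t,(x'_t)^{\otimes2},\dots,(x'_t)^{\otimes k_0}\big),
$$

where $e_z$ is a standard basis vector. The features of a $K$-tuple of nodes are the tensor product $\boldsymbol\psi_t$ of its members' features.

Let $\Pi$ be the Euclidean projection from $\mathbb R^{\mathcal Y}$ onto the probability simplex, and define

$$
\ell(P,y)=1-P(y)+\|P-\Pi P\|.
$$

This loss is convex and $2$-Lipschitz in $P$. It satisfies $1-(\Pi P)(y)\le\ell(P,y)$ and $\ell(e_{y'},y)=\mathbb I[y'\ne y]$.

> **Algorithm 2: Classification with Functions of Halfspaces**
>
> Run Algorithm 1 on the lifted contexts $\zeta_t(x_t,1)$, where $\zeta_t\sim\mathrm{Unif}[d/(d+1),1]$ (see Appendix D.1).
>
> 1. At the start of a block, start one instance of online gradient descent for each $K$-tuple of nodes. It uses the losses $\Theta\mapsto\ell(\Theta\boldsymbol\psi_t,y_t)$ on the ball $\|\Theta\|_F\le D=(2|\mathcal Z|9^{k_0})^K$, and predicts $\Pi(\Theta\boldsymbol\psi_t)$. Also start Hedge over these instances, charging each its probability of error.
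> 2. Let $\pi_t$ be Hedge's weighted average of their predictions. If some label has $\pi_t(y)\ge1-\alpha/4$, let $\hat p_t$ be the point mass on it. Otherwise let $\hat p_t=\pi_t$.
> 3. Keep the round if $\omega_t=1$ and $1-\pi_t(y_t)>\alpha/4$. Update all subroutines only in kept rounds.

**Theorem 7.** Let $\mu$ be known and $\Gamma$-regular, and let $\alpha,\delta\in(0,1)$. There is $C=\mathrm{poly}(K\Gamma/\alpha)$ such that, against any $\sigma$-smooth adversary and with probability at least $1-\delta$, Algorithm 2 satisfies

$$
\mathrm{Loss}_I\le(1+\alpha)\,\mathrm{OPT}_I+\Big(2d\log\frac{eT}{\sigma\delta}\Big)^C
\qquad\text{for every interval }I\subseteq[T].
$$

Its running time is at most $\mathrm{poly}(|\mathcal Y|)\,\big(2dT/(\sigma\delta)\big)^C$.

*Proof Sketch.* In a block where each of the comparator's halfspaces is fitted by some node, the comparator is within $O(K\varepsilon)$ of a linear function of one tuple's features. Hence $\pi_t$ has excess error $O(K\varepsilon)$ per kept round, apart from $KL+2$ phases. In every kept round the error of $\pi_t$ exceeds $\alpha/4$, so this excess is a small fraction of its total error. The details are in Appendix D. ∎

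**Lower Bounds.** Known hardness results explain the form of the running time. First, suppose the mistake bound of Theorem 7 could be achieved for $K=1$ in time $\mathrm{poly}(d,T,\log(1/\sigma))$. Every halfspace on $\{\pm1\}^d$ has a representation with margin $2^{-\mathrm{poly}(d)}$. Adding uniform noise from a ball of smaller radius makes any distribution on $\{\pm1\}^d$ smooth, with $\log(1/\sigma)=\mathrm{poly}(d)$, and does not increase the optimal error. The conversion in Corollary 9 would then give a distribution-free, constant-factor agnostic learner for halfspaces. Daniely (2016) rules this out, assuming that random XOR formulas are hard to refute.

Second, with independent Gaussian contexts, Theorem 7 gives excess error $O(\alpha)$. Statistical query algorithms need complexity $d^{\Omega(1/\alpha^2)}$ for this task (Diakonikolas et al., 2021), which is evidence that $C$ must grow polynomially in $1/\alpha$.

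## 6 Beyond Online Classification

### 6.1 Piecewise Regression

Let $\mathcal G_K$ consist of the functions

$$
g(x)=\mathrm{clip}_{[0,1]}\big(\langle a_{f(x)},x\rangle+c_{f(x)}\big),
$$

where $f\in\mathcal F_K$ takes values in $[K]$, and $a_i\in\mathbb R^d$ and $c_i\in\mathbb R$ are unrestricted. These functions may be discontinuous, and no separation between their pieces is assumed. After the learner predicts $\hat y_t\in[0,1]$, Nature reveals any convex, $1$-Lipschitz loss $\ell_t:[0,1]\to[0,\infty)$. Examples are $|\hat y-y_t|$ and $\frac12(\hat y-y_t)^2$ with $y_t\in[0,1]$.

**Theorem 8.** There are $C=\mathrm{poly}(K\Gamma/\alpha)$ and a learner running in time $(2dT/\sigma)^C$ such that, against any $\sigma$-smooth adversary and for every fixed $g\in\mathcal G_K$,

$$
\mathbb E\sum_{t=1}^T\ell_t(\hat y_t)\le(1+\alpha)\,\mathbb E\sum_{t=1}^T\ell_t(g(x_t))+\Big(2d\log\frac{eT}\sigma\Big)^C.
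$$

The proof applies Theorem 7 to the subgraph of $g$, which is a function of $2K$ halfspaces. This is a version of the probing reduction of Langford and Zadrozny (2005).

### 6.2 Batch Learning

**Corollary 9.** Let $\mathcal D$ be a distribution on $\mathbb R^d\times\mathcal Y$ with a $\sigma$-smooth marginal, and let $\mathrm{opt}$ be the infimum of the error over $\mathcal F_K$. For $\beta\in(0,1)$, one can learn a randomized classifier with expected error at most $(1+\alpha)\mathrm{opt}+\beta$. This takes $\beta^{-1}\big(2d\log(e/(\sigma\beta))\big)^C$ samples and time $\mathrm{poly}(|\mathcal Y|)\big(2d/(\sigma\beta)\big)^C$, where $C=\mathrm{poly}(K\Gamma/\alpha)$.

The sample size is polylogarithmic in $1/\sigma$ and nearly linear in $1/\beta$. The bound of Diakonikolas, Iakovidis, Kane and Ma (2026), which also covers other classes, is quasi-polynomial in both. Theorem 8 and Corollary 9 are proved in Appendix E.

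## A Preliminaries

**Fact A.1.** There is a universal $C_0\ge1$ such that every log-concave probability measure $\mu$ on $\mathbb R^d$ with mean zero and identity covariance has the following properties.

- (a) Its marginal on any $j$-dimensional subspace has density at most $C_0^j$ (Klartag and Lehec, 2025). For $j=1$ the density is at most $1$ (Lovász and Vempala, 2007).
- (b) Every polynomial $Q$ of degree at most $k$ satisfies $(\mathbb EQ^2)^{1/2}\le(C_0k)^k\,\mathbb E|Q|$ (Carbery and Wright, 2001).
- (c) Its density satisfies $\mu(0)\ge e^{-d}\sup_x\mu(x)$ (Fradelizi, 1997).

Part (a) is the slicing theorem. For the Gaussian it is immediate.

**Fact A.2** (see Gozlan and Léonard, 2010). The transport inequality in Definition 2 is preserved under products. It implies $\mathbb Ee^{\tau(F-\mathbb EF)}\le e^{\Gamma\tau^2/2}$ for every $1$-Lipschitz $F$. Consequently, for $u\ge0$, $\|r\|\le1$ and $p\ge2$,

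$$
\mu\big(\|x\|>\sqrt d+u\big)\le e^{-u^2/(2\Gamma)},\qquad
\mathbb E|\langle r,x\rangle|^p\le(\Gamma p)^{p/2},\qquad
\mathbb E\|x\|^p\le(d\Gamma p)^{p/2}.
$$

**Fact A.3.** Let $G$ be an $n\times d$ standard Gaussian matrix with $n\ge d$. With probability at least $1-e^{-u}$, one can write $G=G_0+G_1$ with $\|G_0\|_{\rm op}\le4\sqrt n$ and $\|G_1\|_F^2\le2u$.

Indeed, $\mathbb E\|G\|_{\rm op}\le2\sqrt n$, so the set $\{\|G\|_{\rm op}\le4\sqrt n\}$ has measure at least $1/2$. The claim follows from Gaussian isoperimetry.

**Fact A.4** (Jackson and Chebyshev; see Rivlin, 1969). A $\Lambda$-Lipschitz function on $[-1,1]$ is uniformly within $6\Lambda/j$ of a polynomial of degree at most $j$. A polynomial of degree at most $j$ that is bounded by one on $[-1,1]$ is bounded by $|2\tau|^j$ for $|\tau|\ge1$.

**Fact A.5** (Zinkevich, 2003; Cesa-Bianchi and Lugosi, 2006). On any sequence of $n$ convex $\Lambda$-Lipschitz losses over a ball of radius $D$, online gradient descent started at the center has regret at most $D\Lambda\sqrt n$. On any sequence of $n$ loss vectors in $[0,1]^H$, Hedge has regret at most $\sqrt{n\log H}$.

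## B Technical Workhorses

### B.1 Proof of Lemma 3

Let $x\sim\mu$. Given $\tilde x$, the points $x$ and $x'$ are independent and identically distributed. Thus $(x',\tilde x)$ has the same law as $(x,\tilde x)$, which proves the first assertion.

Write $\mu_A$ for $\mu$ conditioned on $A$, and let a bar denote the density after convolution with $\mathcal N(0,\lambda I)$. For sets $A,A'$ of positive measure, Bayes' rule gives

$$
\mathbb P(x\in A,\ x'\in A')=\mu(A)\mu(A')\int\bar\mu_A\,\frac{\bar\mu_{A'}}{\bar\mu}.
$$

By Jensen's inequality, the integral is at least

$$
\exp\big(\mathrm{KL}(\bar\mu_A\|\bar\mu)-\mathrm{KL}(\bar\mu_A\|\bar\mu_{A'})\big)\ge\exp\big(-\mathrm{KL}(\bar\mu_A\|\bar\mu_{A'})\big).
$$

Apply joint convexity of KL to an optimal coupling of $\mu_A$ and $\mu_{A'}$. Together with the triangle and transport inequalities, this gives

$$
\mathrm{KL}(\bar\mu_A\|\bar\mu_{A'})\le\frac{W_2(\mu_A,\mu_{A'})^2}{2\lambda}\le\frac{2\Gamma}\lambda\log\frac1{\mu(A)\mu(A')}.
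$$

Therefore $\mathbb P(x\in A,\ x'\in A')\ge(\mu(A)\mu(A'))^{3\Gamma/\lambda}$.

Now let $A$ be the set in the lemma. If $\mu(A)\ge e^{-\kappa}$, this probability is at least $e^{-6\Gamma\kappa/\lambda}$. By the definition of $A$ it is strictly smaller, a contradiction. ∎

### B.2 Proof of Lemma 4

Rescale so that $h=1$, and put $\rho=\varepsilon^{-2}$. Let $w_1,\dots,w_\kappa$ be independent and uniform on $\mathcal W$, and let $A_j=I+\sum_{i\le j}w_iw_i^\top$. We first show that

$$
\mathbb E\det(A_\kappa)^{-1/2}\le\rho^{-\kappa}+2^\kappa/|\mathcal W|.\tag{B.1}
$$

Condition on $w_1,\dots,w_j$ and let $U$ be their span. Let $\mathcal W_j=\{w\in\mathcal W:w^\top A_j^{-1}w\le\rho^2\}$. Since $A_j$ is the identity on $U^\perp$, each $w\in\mathcal W_j$ is within distance $\rho$ of $U$. The projections of these points onto $U$ therefore have pairwise distances at least $\sqrt{16\rho^2-4\rho^2}>2\rho$.

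The projections lie in the ellipsoid $\mathcal K=\{u\in U:u^\top A_j^{-1}u\le\rho^2\}$, which contains the ball of radius $\rho$ in $U$. The balls of radius $\rho$ around them are thus disjoint and contained in $2\mathcal K$. Comparing volumes gives

$$
|\mathcal W_j|\le2^j\det(A_j)^{1/2}.
$$

When $U=\{0\}$, the separation directly gives $|\mathcal W_j|\le1$, so the bound still holds.

We have $\det A_{j+1}=(1+w_{j+1}^\top A_j^{-1}w_{j+1})\det A_j$. Splitting according to whether $w_{j+1}\in\mathcal W_j$ gives

$$
\mathbb E\big[\det(A_{j+1})^{-1/2}\mid w_1,\dots,w_j\big]\le\rho^{-1}\det(A_j)^{-1/2}+2^j/|\mathcal W|.
$$

Iterating from $A_0=I$ proves (B.1).

Next, let $\xi_i$ be the nonzero eigenvalues of $A_\kappa-I$, of which there are at most $\kappa$. Apply Fact A.1(a) to the span of the eigenvectors with $\xi_i\ge1$, and use $\max\{1,\xi\}\ge(1+\xi)/2$. This gives

$$
\mathbb E_{x\sim\mu}\,e^{-\frac12\sum_{i\le\kappa}\langle w_i,x\rangle^2}
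\le\prod_{\xi_i\ge1}C_0\sqrt{2\pi/\xi_i}
\le(C_0\sqrt{4\pi})^\kappa\det(A_\kappa)^{-1/2}.\tag{B.2}
$$

Let $f(x)$ be the fraction of $w\in\mathcal W$ with $|\langle w,x\rangle|\le1$, so that $\int f\,d\nu\ge\varepsilon/2$. Then $f(x)^\kappa$ is the probability that $|\langle w_i,x\rangle|\le1$ for all $i\le\kappa$. Using Hölder's inequality, the bound $\mathbb I[|\tau|\le1]\le e^{(1-\tau^2)/2}$, and then (B.2) and (B.1), we get

$$
(\varepsilon/2)^\kappa\le\int f^\kappa d\nu\le e^\kappa\,\mathbb E_\mu f^\kappa\le(6eC_0)^\kappa\big(\varepsilon^{2\kappa}+2^\kappa/|\mathcal W|\big).
$$

Since $\varepsilon/(12eC_0)\ge2\varepsilon^2$, it follows that $(2^\kappa-1)\varepsilon^{2\kappa}\le2^\kappa/|\mathcal W|$. This proves the lemma. ∎

### B.3 Proof of Lemma 5

Put $a_i=(\xi_i-a)_+$, $a_{d+1}=0$, $r_l=\langle r,u_l\rangle$ and $U_i=\sum_{l\le i}r_l^2$. The hypotheses give $\sum_la_lr_l^2>a$. If $U_i<i\theta^2$ held for every $i$, summation by parts would give

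$$
\sum_la_lr_l^2=\sum_i(a_i-a_{i+1})U_i\le\theta^2\sum_ia_i\le a.
$$

Hence, for some $i$, the vector $r'=(r_1,\dots,r_i)$ has norm at least $\theta\sqrt i$.

Obtain $v$ by rounding each coordinate of $\sqrt i\,r'/\|r'\|$ to a nearest integer. The rounding error has norm at most $\sqrt i/2$. Thus $\|v\|_1\le\sqrt i\,\|v\|\le3i/2$ and

$$
\|r'-\theta v\|\le\|r'\|-\theta\sqrt i/2.
$$

The squared norm therefore drops by at least $i\theta^2/4$, while the other coordinates of $r$ are unchanged. ∎

## C Proofs from Section 4

The choice of parameters gives

$$
\kappa+\log(N+1)\le8\Gamma\kappa/\lambda,\qquad
|\mathcal Z|\le e^{k^2},\qquad
4(C_0k)^{2k}\le e^{k^2}.\tag{C.1}
$$

Let $\mathcal C$ be an $(\varepsilon^32^{-L}/B)$-net of the ball of radius $2$, with $\log|\mathcal C|\le d\log(5B2^L/\varepsilon^3)$. It is used only in the analysis. With $D$ as in Algorithm 2, let $n$ be the least integer such that

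$$
\varepsilon\sqrt n\ge\max\Big\{2^{K+2}B^kD,\ \ 2K\log\frac{10TV}\delta,\ \ 2\log\frac{10T(L+1)}\delta+2d\log\frac{5B2^L}{\varepsilon^3}\Big\}.\tag{C.2}
$$

Nothing on the right depends on $n$. In particular, $d\le n\le(d\kappa)^{\mathrm{poly}(1/\varepsilon)}$.

### C.1 Polynomial Approximation

Put $\rho=8\sqrt{\Gamma k}$ and $\mathcal E(\tau)=\varepsilon+(4\tau/\rho)^{k_0}$. Note that $k_0$ is even and $\|\mathcal E\|_1\le2$.

**Lemma C.1.** For every $(1/\eta)$-Lipschitz $\chi:\mathbb R\to[0,1]$, there is a polynomial $q$ of degree at most $k_0$ with $\|q\|_1\le6\cdot3^{k_0}$ and $|q-\chi|\le\mathcal E$ on $\mathbb R$. Moreover, for $\|r\|\le1$ and $x\sim\mu$,

$$
\mathbb E\,\mathcal E(\langle r,x\rangle)\le2\varepsilon,
\qquad
\mathbb E\big(1+2\mathcal E(\langle r,x\rangle)\big)^K\le1+5K\varepsilon.
$$

*Proof.* Fact A.4 gives $q$ with error at most $6\rho/(\eta k_0)=48\varepsilon^{-5}\sqrt{\Gamma K/k_0}\le\varepsilon$ on $[-\rho,\rho]$. Here we used $\Gamma K\le1/(2000\varepsilon)$. On this interval $|q|\le2$. Outside it, Fact A.4 gives

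$$
|q(\tau)-\chi(\tau)|\le1+2(2\tau/\rho)^{k_0}\le(4\tau/\rho)^{k_0}.
$$

The coefficients of $q$ in the Chebyshev basis on $[-1,1]$ are at most $4$ in absolute value. By the three-term recurrence, the $j$th Chebyshev polynomial has coefficient norm at most $3^j$. Hence $\|q\|_1\le6\cdot3^{k_0}$.

For $1\le i\le K$, Fact A.2 gives $\mathbb E(4\langle r,x\rangle/\rho)^{ik_0}\le2^{-ik_0}\le\varepsilon^i$. The case $i=1$ bounds the first expectation. By the binomial theorem, the second is at most $(1+4\varepsilon)^K\le1+5K\varepsilon$. ∎

### C.2 The Good Event

**Lemma C.2.** With probability at least $1-\delta$, all contexts and copies have norm at most $B$, and the following hold in every complete block.

- (a) Every node fails at most $\sqrt n$ times.
- (b) The eigenvalues $\xi_i$ of every node's matrix $\Sigma$ satisfy $\sum_i(\xi_i-128\lambda)_+\le128\Gamma\kappa$.
- (c) Every set chosen in the promotion step has at most $M$ elements, and no node of level $L$ is heavy.

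*Proof.* Given $\mathscr F_{t-1}$, the joint law of $x_t$ and the randomness used for its copies has density at most $1/\sigma$ with respect to its law when $x_t\sim\mu$. By Lemma 3, each copy is conditionally $\sigma$-smooth with respect to $\mu$. Likewise, each of the associated vectors $g$ and $g'$ is conditionally $\sigma$-smooth with respect to the Gaussian.

By Fact A.2 and (C.1), the probability that some context or copy has norm above $B$ is at most $T(N+1)\sigma^{-1}e^{-8\Gamma\kappa/\lambda}\le\delta/10$.

*Part (a).* Let $Q$ be a nonzero polynomial of degree at most $k$ with $\mathbb E_\mu Q=0$. By Cauchy–Schwarz,

$$
\tfrac12\mathbb E|Q|=\mathbb E\max\{-Q,0\}\le(\mathbb EQ^2)^{1/2}\mu(Q\le0)^{1/2}.
$$

Fact A.1(b) and (C.1) then give $\mu(Q\le0)\ge e^{-k^2}\ge e^{-\kappa}$. This also holds for $Q=0$.

For a given node, the sets $\{x:\langle S_z,\Psi(x)\rangle\le0\}$, $z\in\mathcal Z$, are determined by $\mathscr F_{t-1}$, and each has measure at least $e^{-\kappa}$. If the node fails in round $t$, then all $N$ copies miss one of these sets. By Lemma 3, the conditional probability of failure is at most

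$$
|\mathcal Z|\Big(e^{-\kappa}/\sigma+\exp\big(-Ne^{-6\Gamma\kappa/\lambda}\big)\Big)\le2|\mathcal Z|e^{-\kappa}/\sigma\le\frac1{2T}.
$$

Number the nodes at the start of each block. There are at most $V$ of them, by the deterministic count in Appendix C.4. For a fixed block number and node number, the probability of at least $i$ failures is at most $\binom Ti(2T)^{-i}\le2^{-i}$. A union bound and (C.2) show that (a) is violated with probability at most $TV2^{-\sqrt n}\le\delta/10$.

*Part (b).* Fix $n$ distinct rounds and one copy index for each. Let $G$ and $G'$ be the matrices whose rows are the corresponding vectors $g$ and $g'$. By successive conditioning, each of these two matrices has density at most $\sigma^{-n}$ with respect to a standard Gaussian matrix.

Apply Fact A.3 to both, with $u=8\Gamma\kappa n/\lambda$. Take a union bound over the at most $(TN)^n$ choices of rounds and indices. By (C.1), except with probability $2(TN/\sigma)^ne^{-u}\le\delta/5$, every choice admits a decomposition

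$$
G'-G=H_0+H_1,\qquad\|H_0\|_{\rm op}\le8\sqrt n,\qquad\|H_1\|_F^2\le64\Gamma\kappa n/\lambda.
$$

This includes the choice made by any node in any block. Its matrix satisfies

$$
\Sigma=\frac\lambda n(G'-G)^\top(G'-G)\preceq128\lambda I+\frac{2\lambda}nH_1^\top H_1.
$$

The last matrix is positive semidefinite with trace at most $128\Gamma\kappa$. Monotonicity of eigenvalues gives (b).

*Part (c).* Let $t_i$ be the $i$th kept round, with $t_0=0$ and $t_i=\infty$ if there is no such round. Define the random measures

$$
\nu_i(A)=\mathbb P\big(t_i\le T,\ x_{t_i}\in A\mid\mathscr F_{\min\{t_{i-1},T\}}\big).
$$

Each has mass at most one. A union bound over the possible values of $t_i$ gives $\nu_i\le(T/\sigma)\mu$. For a given block, let $\nu$ be the average of its $n$ measures $\nu_i$.

For a fixed set $A$, the Azuma–Hoeffding inequality shows that the fraction of the block's contexts in $A$ exceeds $\nu(A)+\varepsilon/2$ with probability at most $e^{-n\varepsilon^2/2}$. By (C.2), except with probability $\delta/10$, this happens for no block and no slab

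$$
A_{c',j}=\{x:|\langle c',x\rangle|\le2\varepsilon^32^{-j}\},\qquad c'\in\mathcal C,\quad0\le j\le L.
$$

Take a heavy node with center $c$, level $j$ and scale $s$, and let $c'$ be the nearest point of $\mathcal C$. Since contexts have norm at most $B$, at least $\varepsilon n$ of the block's contexts lie in $A_{c',j}$. Hence $\nu(A_{c',j})\ge\varepsilon/2$.

Centers more than $s/4$ apart give net points at least $s/5\ge8\varepsilon s$ apart. Lemma 4 with $h=2\varepsilon^3s$ bounds their number by $M$.

Finally, $\|c'\|\ge2/5$, so Fact A.1(a) gives $\mu(A_{c',j})\le10\varepsilon^3s\le s$. At level $L$ we have $s\le e^{-\kappa}$, and so $\nu(A_{c',L})\le\varepsilon/10$. Thus no node of level $L$ is heavy.

The four failure probabilities sum to less than $\delta$. ∎

The rest of the argument is deterministic on this event. This is why it applies to comparators chosen in hindsight.

**Lemma C.3.** On the event of Lemma C.2, inequality (4.1) holds.

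*Proof.* If $\|x\|\le B$, then Fact A.2 gives $\|\Psi(x)\|\le2\sum_{i\le k}B^i\le H$, where $H=4B^k$. An update without failure increases $\|S_z\|^2$ by at most $H^2$. An update with failure increases $\|S_z\|$ by at most $H$. By induction, after $i$ updates of the first kind and $i'$ of the second, $\|S_z\|\le H(\sqrt i+i')$. So $\|S_z\|\le2H\sqrt n$ at the end of the block.

The difference $Q_z(\langle r,x\rangle)-\mathbb E_\mu Q_z(\langle r,\cdot\rangle)$ is the inner product of $\Psi(x)$ with a vector of norm at most $\|Q_z\|_1\le9^k$. Summing over the rounds with $z_t=z$, and then over $z$, bounds the error in (4.1) by $8B^k9^k|\mathcal Z|/\sqrt n$. This is at most $\varepsilon$ by (C.2). ∎

### C.3 Fitting or Promotion

**Lemma C.4.** Assume the event of Lemma C.2. Fix a complete block, a node and a unit vector $w$. Suppose that $r=(w-c)/s$ satisfies $\|r\|\le1$ and $r^\top\Sigma r\le256\lambda$. Then either the node fits $w$, or it is heavy and $\|r\|\le\varepsilon^4$.

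*Proof.* Put $Y_t=\langle r,x'_t\rangle$. Applying (4.1) to the polynomial $\tau^2/\varepsilon^8$ gives

$$
\frac1n\sum_tY_t^2\le\|r\|^2+\varepsilon^8.\tag{C.3}
$$

Call a round *close* if $|z_t+Y_t|\le2\eta$. We discard the close rounds and two further sets of rounds:

- those with $|\langle r,x_t-x'_t\rangle|>\eta$, of which there are at most $\varepsilon n$ because $256\lambda=\varepsilon\eta^2$;
- those with $|Y_t|>1/\varepsilon-1$, of which there are at most $\varepsilon n$ by (C.3).

Consider a remaining round. If $|\langle c,x_t\rangle|/s\le1/\varepsilon$, then (4.2) shows that $\langle w,x_t\rangle/s$ is within $3\eta/2$ of $z_t+Y_t$. The two numbers therefore have the same sign. Otherwise $|z_t|=1/\varepsilon$, and both numbers have the sign of $z_t$. Since $|z_t+Y_t|>2\eta$, in either case $\phi(z_t+Y_t)=\mathbb I[\langle w,x_t\rangle\ge0]$. So the node fits $w$ if at most $11\varepsilon n$ rounds are close.

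*Case 1: $\|r\|>\varepsilon^4$.* Let $\chi$ equal one on $[-2\eta,2\eta]$, vanish outside $[-3\eta,3\eta]$, and be linear in between. Let $q_z$ be the approximation to $\chi(z+\cdot)$ from Lemma C.1, and put $Q_z=q_z+\mathcal E$. Then $\|Q_z\|_1\le9^k$ and

$$
\chi(z+\cdot)\le Q_z\le\chi(z+\cdot)+2\mathcal E.
$$

Under $\mu$, the variable $\langle r,x\rangle$ has density at most $1/\|r\|$. By (4.1) and Lemma C.1, the fraction of close rounds is at most $6\eta/\|r\|+4\varepsilon+\varepsilon\le11\varepsilon$.

*Case 2: $\|r\|\le\varepsilon^4$ and the node is not heavy.* Here $1/2\le\|c\|\le2$, so fewer than $\varepsilon n$ rounds have $|\langle c,x_t\rangle|\le\varepsilon^3s$. A close round with $|Y_t|\le\varepsilon^3/2$ has $|z_t|\le\varepsilon^3/2+2\eta$, and hence is one of these rounds. By (C.3), at most $8\varepsilon^2n\le\varepsilon n$ rounds have $|Y_t|>\varepsilon^3/2$. Thus at most $2\varepsilon n$ rounds are close. ∎

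### C.4 Proof of Proposition 6

There are at most $1+TLM$ roots. Within a phase, a node is determined by its root and by one choice $(i,v)$ per block, where $i=0$ means remaining at the parent. There are at most $\binom{J+m}m\le2^{J+m}$ sequences of values of $i$ with sum at most $m$. For a given $i$, there are at most $2^i\binom{3i}i\le16^i$ vectors $v$. This gives the bound $V$.

Assume now the event of Lemma C.2. It contains statement 1, and Lemma C.3 gives statement 2.

For statement 3, fix a unit vector $w$. Define its *depth* as the largest $j$ for which some root of level $j$ has center within $2^{-j}$ of $w$. The initial root shows that the depth is well defined. It never decreases and is at most $L$, so it increases in at most $L$ phases.

Consider a complete phase in which the depth stays equal to $j$. We follow a path of nodes of level $j$, beginning at a root that attains the depth. Along the path, $r=(w-c)/s$ will always have norm at most one. There are two possibilities in each block.

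Suppose $r^\top\Sigma r>256\lambda$. By Lemma C.2(b), Lemma 5 applies with $a=128\lambda$. It gives a choice $(i,v)$ that lowers $\|r\|^2$ by at least $i\theta^2/4$, and we move to the corresponding child. The total cost of all such moves is at most $4/\theta^2\le m$. Hence the algorithm does create each of these children, and there are at most $m=\varepsilon J$ blocks of this kind.

Suppose $r^\top\Sigma r\le256\lambda$. We remain at the same node and claim that it fits $w$. If it does not, then by Lemma C.4 it is heavy and $\|w-c\|\le\varepsilon^4s$. By Lemma C.2(c), $j<L$ and the promotion step is not truncated. By maximality, some promoted center is within $s/4$ of $c$, and so within $s/2$ of $w$. The depth then increases, a contradiction. ∎

## D Proofs from Section 5

### D.1 Reduction to Homogeneous Halfspaces

Let $\gamma$ be the standard Gaussian on $\mathbb R$. By Fact A.2, $\mu\otimes\gamma$ is $\Gamma$-regular, and it is known. We show that the lifted contexts are $\sigma/(31(d+1))$-smooth with respect to it.

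For $\zeta\in[d/(d+1),1]$, log-concavity and Fact A.1(c) give

$$
\mu(u)\ge\mu(u/\zeta)^\zeta\mu(0)^{1-\zeta}\ge e^{-1}\mu(u/\zeta).
$$

Also $\zeta^{-d}\le e$ and $\gamma(\zeta)\ge(2\pi e)^{-1/2}$. The conditional density of $\zeta_t(x_t,1)$ at $(u,\zeta)$ is therefore at most

$$
\frac{(d+1)\zeta^{-d}\mu(u/\zeta)}\sigma\le\frac{31(d+1)}\sigma\,\mu(u)\gamma(\zeta).
$$

The lift turns affine halfspaces into homogeneous ones. A halfspace with $(w_j,b_j)=0$ is constant and can be absorbed into $F$. We may thus assume that the comparator is defined by unit vectors $w_1,\dots,w_K$ with no offsets.

Algorithm 1 is run with the lifted measure, dimension and smoothness, for which we reuse the symbols $\mu,d,\sigma$. This replacement changes only the exponent $C$ in Theorem 7.

### D.2 Regret in One Block

Assume the event of Proposition 6. Fix $f\in\mathcal F_K$, and write $\mathrm{err}_t=1-\pi_t(y_t)$.

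**Lemma D.1.** In a complete block in which each of $w_1,\dots,w_K$ is fitted by some node,

$$
\sum_t\mathrm{err}_t\le\sum_t\mathbb I[f(x_t)\ne y_t]+65K\varepsilon n.
$$

*Proof.* Choose a fitting node for each $w_j$. Let $z_t^j$ and $Y_t^j$ be its values of $z_t$ and $\langle r,x'_t\rangle$. Let $q_z$ be the approximation to $\phi(z+\cdot)$ from Lemma C.1, and put

$$
\phi_t^j=\phi(z_t^j+Y_t^j),\qquad q_t^j=q_{z_t^j}(Y_t^j).
$$

Let $\mathsf F:\mathbb R^{\{0,1\}^K}\to\mathbb R^{\mathcal Y}$ be the linear map with $\mathsf Fe_a=e_{F(a)}$. It is a contraction in $\ell_1$. Define

$$
P_t=\mathsf F\bigotimes_{j\le K}(1-q_t^j,\ q_t^j),\qquad
P_t^\circ=\mathsf F\bigotimes_{j\le K}(1-\phi_t^j,\ \phi_t^j).
$$

Both $q_t^j$ and $1-q_t^j$ are fixed linear functions of the $j$th node's features, with coefficient vectors of norm at most $|\mathcal Z|9^{k_0}$. Summing over the $2^K$ sign patterns gives $P_t=\Theta\boldsymbol\psi_t$ for a single matrix $\Theta$ with $\|\Theta\|_F\le D$.

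The vector $P_t^\circ$ is a probability vector, and it equals $e_{f(x_t)}$ in all but $13K\varepsilon n$ rounds. Expanding the tensor product and applying the AM–GM inequality gives

$$
\|P_t-P_t^\circ\|_1\le\prod_{j\le K}\big(1+2\mathcal E(Y_t^j)\big)-1\le\frac1K\sum_{j\le K}\big(1+2\mathcal E(Y_t^j)\big)^K-1.
$$

The polynomial $(1+2\mathcal E)^K$ has degree $k$ and coefficient norm at most $5^K\le9^k$. Apply (4.1) to each node separately, together with Lemma C.1. The right side then averages to at most $6K\varepsilon$ over the block. Therefore

$$
\frac1n\sum_t\|P_t-e_{f(x_t)}\|_1\le6K\varepsilon+26K\varepsilon=32K\varepsilon.
$$

Since $\ell$ is $2$-Lipschitz, $\sum_t\ell(P_t,y_t)\le\sum_t\mathbb I[f(x_t)\ne y_t]+64K\varepsilon n$.

We have $\|\boldsymbol\psi_t\|\le2^KB^k$. By Fact A.5, gradient descent for this tuple has regret at most $2^{K+1}B^kD\sqrt n$, and Hedge has regret at most $\sqrt{nK\log V}$. By (C.2), each is at most $\varepsilon n/2$. The inequality $1-(\Pi P)(y)\le\ell(P,y)$ completes the proof. ∎

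### D.3 Proof of Theorem 7

Fix an interval $I$, let $f$ attain $\mathrm{OPT}_I$, and let $I'$ be the set of kept rounds in $I$. The set $I'$ consists of complete phases and at most two partial phases.

By Proposition 6, in all but $KL$ of the complete phases, Lemma D.1 applies to all but $K\varepsilon J$ blocks. In every other round of $I'$ we use $\mathrm{err}_t\le1$. Kept rounds have $\omega_t=1$, so with $R=(KL+2)Jn$,

$$
\sum_{t\in I'}\mathrm{err}_t\le\mathrm{OPT}_I+66K\varepsilon|I'|+R.
$$

Each kept round has $\mathrm{err}_t>\alpha/4$, and $66K\varepsilon\le\alpha^2/16$. The middle term is therefore at most $\frac\alpha4\sum_{t\in I'}\mathrm{err}_t$. Rearranging gives

$$
\sum_{t\in I'}\mathrm{err}_t\le\frac{\mathrm{OPT}_I+R}{1-\alpha/4}.
$$

A round that is not kept contributes nothing to $\mathrm{Loss}_I$, because either $\omega_t=0$ or $\hat p_t$ is the point mass on $y_t$. In a kept round, either $\hat p_t=\pi_t$, or $\hat p_t$ is a point mass on a wrong label and $\mathrm{err}_t\ge1-\alpha/4$. In both cases the loss is at most $\mathrm{err}_t/(1-\alpha/4)$. Hence

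$$
\mathrm{Loss}_I\le\frac{\mathrm{OPT}_I+R}{(1-\alpha/4)^2}\le(1+\alpha)\mathrm{OPT}_I+2R.
$$

Since $R\le(d\kappa)^{\mathrm{poly}(1/\varepsilon)}$ and $\kappa\le\mathrm{poly}(1/\varepsilon)+\log(T/(\sigma\delta))$, this is the stated mistake bound.

The running time is polynomial in $T$, $|\mathcal Y|$, $N$, $V^K$ and $|\mathcal Z|^K(d+1)^k$. Both $\log N$ and $\log V$ are at most $\mathrm{poly}(1/\varepsilon)\cdot\kappa$. This gives the stated running time. ∎

## E Proofs from Section 6

### E.1 Proof of Theorem 8

Run Algorithm 2 with $2K$ halfspaces, labels in $\{0,1\}$ and $\delta=1/(2T)$. Its contexts are $(x_t,\tau_t)$, where $\tau_t$ is uniform on $(0,1)$. They are $(\sigma/5)$-smooth with respect to $\mu\otimes\gamma$. On these contexts, the classifier $f_g(x,\tau)=\mathbb I[g(x)\ge\tau]$ agrees with a member of $\mathcal F_{2K}$.

Given $\mathscr F_{t-1}$ and $x_t$, let $\varphi_t(\tau)$ be the expected probability that Algorithm 2 assigns to the label $1$ on the context $(x_t,\tau)$. Put $\bar y_t=\int_0^1\varphi_t$. To predict, simulate the prediction step $T^2$ times, with independent thresholds and internal randomness and without updating. Let $\hat y_t$ be the average probability assigned to $1$. Then $\mathbb E|\hat y_t-\bar y_t|\le1/T$.

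After $\ell_t$ is revealed, draw a fresh $\tau_t$ and play one actual round of Algorithm 2 with

$$
y_t=\mathbb I[\ell_t'(\tau_t)<0],\qquad\omega_t\sim\mathrm{Bernoulli}(|\ell_t'(\tau_t)|),
$$

where $\ell_t'$ is the right derivative. Condition on everything before this draw. A rule that predicts $1$ with probability $\varphi(\tau)$ has expected classification loss

$$
\mathrm{cost}_t(\varphi)=\int_0^1\Big[(\ell_t')_+\varphi+(-\ell_t')_+(1-\varphi)\Big]=\ell_t(0)-\min\ell_t+\int_0^1\ell_t'\varphi.
$$

The derivative $\ell_t'$ is nondecreasing. So, among functions $\varphi:[0,1]\to[0,1]$ with integral $a$, the last integral is minimized by $\mathbb I_{[0,a]}$. Consequently

$$
\mathrm{cost}_t(\varphi_t)\ge\ell_t(\bar y_t)-\min\ell_t,
\qquad
\mathrm{cost}_t\big(f_g(x_t,\cdot)\big)=\ell_t(g(x_t))-\min\ell_t.
$$

Take expectations in Theorem 7 with $I=[T]$. Its failure event contributes at most $\delta T\le1$. Writing $R'$ for its additive term, we obtain

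$$
\mathbb E\sum_t\big(\ell_t(\bar y_t)-\min\ell_t\big)\le(1+\alpha)\,\mathbb E\sum_t\big(\ell_t(g(x_t))-\min\ell_t\big)+R'+1.
$$

Add the nonnegative quantity $\mathbb E\sum_t\min\ell_t$ to both sides. Replacing $\bar y_t$ by $\hat y_t$ costs at most $1$ in expectation, and the theorem follows. ∎

### E.2 Proof of Corollary 9

Run Algorithm 2 on $T$ independent samples, with $\omega_t\equiv1$ and $\delta=\beta/2$. Choose $t\in[T]$ uniformly and return the randomized prediction rule given by the state before round $t$. Its expected error is $\mathbb E\,\mathrm{Loss}_{[T]}/T$.

Since $\mathbb E\,\mathrm{OPT}_{[T]}\le T\cdot\mathrm{opt}$, Theorem 7 bounds this error by

$$
(1+\alpha)\,\mathrm{opt}+\frac\beta2+\frac1T\Big(2d\log\frac{2eT}{\sigma\beta}\Big)^C.
$$

The last term is at most $\beta/2$ for some $T\le\beta^{-1}\big(2d\log(e/(\sigma\beta))\big)^{C'}$ with $C'=\mathrm{poly}(K\Gamma/\alpha)$. Substituting this $T$ into the running time of Theorem 7 completes the proof. ∎
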